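# A Sharp Grid-Refinement Condition for Stationary Limit Points in Controlled-Precision Mode-Switching Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how slowly the adaptive-precision mode-scheduling algorithm of Wardi, Egerstedt, and Twu may refine its grids. At level $n$ the algorithm applies Euler's method on a grid that contains the current switching times and has gap below $\delta_n$, and it compares the computed optimality function with a tolerance $\epsilon_{1,n}$. Its known convergence theorem allows these sequences to decrease to zero at any rates, but controls only a subsequence of the iterates. We prove that all limit points are stationary, for all runs on all problems with $C^2$ data and dynamics of linear growth, if and only if $\sum_{n:\,\epsilon_{1,n}\le R\delta_n}\delta_n<\infty$ for every $R>0$. For any parameters violating this condition we construct a $C^\infty$ problem with seven modes and eleven states, and a run that has a nonstationary limit point and whose costs accumulate at every point of an interval. This happens even on uniform grids augmented by the current switching times, whenever the number of uniform cells is strictly increasing and of order $1/\delta_n$. Thus doubling the grid is always safe, while adding one cell per level is not if $\epsilon_{1,n}=O(1/n)$.**

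## I. Introduction

Consider a switched-mode system

$$\dot x=f(x,v),\qquad x(0)=x_0, \tag{1}$$

with state $x\in R^d$ and a finite set $V$ of modes $v$, together with the cost

$$J=\int_0^{t_f}L(x)\,dt. \tag{2}$$

A *schedule* $\sigma$ is given by a right-continuous function $v_\sigma:[0,t_f]\to V$ with finitely many switching times. The problem is to minimize $J$ over the set $\Sigma$ of schedules. Limit points in $\Sigma$ refer to the $L^1$-type metric $\mathrm{dist}(\sigma,\sigma')=\mu\{t:v_\sigma(t)\ne v_{\sigma'}(t)\}$, where $\mu$ is Lebesgue measure.

*Assumption 1:* The functions $L$ and $f(\cdot,v)$, $v\in V$, are $C^2$, and $\|f(x,v)\|/(1+\|x\|)$ is bounded.

The growth bound serves only to keep exact and computed trajectories in a fixed ball.

Many methods for this problem use the derivative of $J$ with respect to the insertion of a mode [3]. They include single insertions alternating with timing optimization [4], projection methods [5], and the method of [2], which swaps modes on a set whose measure is chosen by an Armijo rule. A relaxation method with adaptive discretization is given in [6]. Wardi, Egerstedt, and Twu [1] made the swapping method implementable by running it on successively finer grids.

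One guarantee was lost in that passage. With exact computations the cost decreases and every limit point is stationary. For the implementable algorithm, [1] proves only that the optimality function tends to zero along a subsequence. In return, no relation is imposed between the grid gaps $\delta_n$ and the tolerances $\epsilon_{1,n}$ that trigger refinement. The theory of consistent approximations [7], [8] obtains stationarity of all limit points from a different test, which compares the decrease in cost with a bound on the discretization error. It does not say what is necessary for the algorithm of [1].

The objective of this paper is to show that the lost guarantee holds for all problems exactly when

$$\sum_{n:\ \epsilon_{1,n}\le R\delta_n}\delta_n<\infty\qquad\text{for every }R>0. \tag{3}$$

The main part is necessity. Whenever (3) fails, there is a smooth problem on which the algorithm, while passing every Armijo test, raises the true cost from $2$ to $5$ infinitely often, up to vanishing errors. The construction works on uniform grids augmented by the switching times. There it exploits the rule that puts the switching times on the grid, which was introduced to control the integration error.

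It is known that small perturbations can carry a gradient method uphill along a set of critical points when Sard's theorem fails. See Hurley [10] and, for subgradient methods, Ríos-Zertuche [11]; the underlying phenomenon goes back to Whitney [12]. For bounded gradient iterations in finite dimensions, with vanishing steps and errors, sufficient smoothness excludes this behavior however slowly the errors decay [9]. We borrow the idea of climbing through critical values, and we store those values in binary digits, as in Kupka's infinite-dimensional counterexample to Sard's theorem [13]. The additional difficulty here is that the errors cannot be chosen. They must be the Euler errors of one fixed $C^\infty$ system on the grids that the algorithm itself generates.

Section II states the algorithm and the known results. Section III proves that (3) is sufficient, and Section IV proves that it is necessary. Section V applies the criterion to common refinement rules, and Section VI concludes the paper.

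## II. Problem Formulation and Established Results

For $\sigma\in\Sigma$, let $x_\sigma$ solve (1) and let $p_\sigma$ solve

$$\dot p=-f_x(x_\sigma,v_\sigma)^Tp-\nabla L(x_\sigma),\qquad p(t_f)=0. \tag{4}$$

The insertion gradient of the mode $w$ at time $s$ is

$$D_{\sigma,s,w}=p_\sigma(s)^T\big(f(x_\sigma(s),w)-f(x_\sigma(s),v_\sigma(s))\big). \tag{5}$$

Put $D_{\sigma,s}=\min_wD_{\sigma,s,w}\le0$ and $D_\sigma=\inf_sD_{\sigma,s}$. A schedule is *stationary* if $D_\sigma=0$. We also use the integral optimality function familiar from strong-variation methods [14],

$$\Theta(\sigma)=\int_0^{t_f}D_{\sigma,s}\,ds.$$

Since $D_{\sigma,s}$ is right-continuous in $s$, we have $\Theta(\sigma)=0$ if and only if $D_\sigma=0$.

A grid $\mathcal G=\{0=t_0<\dots<t_M=t_f\}$ has *cells* $[t_j,t_{j+1})$ of lengths $\Delta_j$, and its *gap* is $\max_j\Delta_j$. It is *left complete* for $\sigma$ if it contains the switching times of $\sigma$. In that case, with $v_j=v_\sigma(t_j)$, Euler's method gives

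$$\begin{aligned}
x_{j+1}&=x_j+\Delta_jf(x_j,v_j),\qquad J^{\mathcal G}(\sigma)=\textstyle\sum_j\Delta_jL(x_j),\\
p_j&=p_{j+1}+\Delta_j\big(f_x(x_j,v_j)^Tp_{j+1}+\nabla L(x_j)\big),\qquad p_M=0.
\end{aligned} \tag{6}$$

Define $D^{\mathcal G}_{\sigma,t_j,w}=p_j^T(f(x_j,w)-f(x_j,v_j))$. Let $D^{\mathcal G}_{\sigma,t_j}$ be its minimum over $w$, and let $D^{\mathcal G}_\sigma$ be its minimum over $w$ and $j$.

Fix $0<\alpha<\eta<1$ and $\beta\in(0,1)$. Let $S^{\mathcal G}_\sigma$ be the union of the cells for which $D^{\mathcal G}_{\sigma,t_j}\le\eta D^{\mathcal G}_\sigma$. A *trial of size* $\lambda$ selects a set $S(\lambda)\subset S^{\mathcal G}_\sigma$ of measure $\lambda$, made of finitely many half-open intervals with left ends in $\mathcal G$. On the part of $S(\lambda)$ in the $j$th cell it installs a mode minimizing $D^{\mathcal G}_{\sigma,t_j,w}$. Call the resulting schedule $\sigma(\lambda)$, and let $\mathcal G(\lambda)$ be $\mathcal G$ together with the ends of the components of $S(\lambda)$. The trial *passes* if

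$$J^{\mathcal G(\lambda)}(\sigma(\lambda))-J^{\mathcal G}(\sigma)\le\alpha\lambda D^{\mathcal G}_\sigma. \tag{7}$$

A trial is *full* if $\lambda=\mu(S^{\mathcal G}_\sigma)$, and then $\mathcal G(\lambda)=\mathcal G$.

The remaining parameters are positive sequences $\delta_n,\epsilon_{1,n},\epsilon_{2,n}$ decreasing to $0$, and a sequence $M_n$ increasing to $\infty$. We call $n$ the *level*.

*Algorithm 1 ([1]):*

*Step 0:* Take $\sigma_0\in\Sigma$, $k=0$, and $n=1$.

*Step 1:* Choose a grid $\mathcal G$ of gap less than $\delta_n$ that is left complete for $\sigma_k$.

*Step 2:* If $D^{\mathcal G}_{\sigma_k}>-\epsilon_{1,n}$, increase $n$ by one and return to Step 1.

*Step 3:* If $\mu(S^{\mathcal G}_{\sigma_k})<\epsilon_{2,n}$, increase $n$ by one and return to Step 1.

*Step 4:* Find the least integer $j\in[0,M_n]$ for which the trial of size $\lambda_k=\beta^j\mu(S^{\mathcal G}_{\sigma_k})$ passes. If there is none, increase $n$ by one and return to Step 1.

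*Step 5:* Put $\sigma_{k+1}=\sigma_k(\lambda_k)$, replace $\mathcal G$ by $\mathcal G(\lambda_k)$, increase $k$ by one, and return to Step 2.

We have made two details of [1] explicit. Equation (6) fixes the form of the Euler recursion for the costate. Also, [1] requires left completeness throughout but does not say how it is kept after a partial step; we adjoin the new switching times to the grid. The latter convention plays no role in the counterexample, where all steps are full.

We say that Step 1 uses *standard grids* if it returns the uniform grid with $N_n$ cells together with the switching times of the current schedule. Here $N_n$ is a strictly increasing sequence with $t_f/N_n<\delta_n$ and $\sup_nN_n\delta_n<\infty$.

The results to be compared with ours are the following.

*Fact 1 ([1], Fact 2, quoted there from Wardi and Egerstedt):* For an infinite run of the algorithm with exact computations, $\limsup_kD_{\sigma_k}=0$, and every limit point in $\Sigma$ is stationary. □

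*Fact 2 ([1], Proposition 2):* If Algorithm 1 remains forever at one schedule, that schedule is stationary. If it computes an infinite sequence of schedules, then $\limsup_kD_{\sigma_k}=0$. □

Our proofs do not rely on these facts. From now on a *run* means an infinite sequence of schedules computed by Algorithm 1.

## III. Convergence under the Refinement Condition

We first collect error estimates. Parts (i) and (ii) below are standard. Parts (iii) and (iv) show how the Euler error changes with the grid and with the schedule. Write $Q(\mathcal G)=\sum_j\Delta_j^2$.

*Lemma 1:* Under Assumption 1 there is a constant $K$, depending only on the problem, with the following properties. Let $\lambda=\mathrm{dist}(\sigma,\sigma')$, and let $\mathcal G$ be left complete for $\sigma$, with gap at most $\delta$.

(i) The quantities $\|x_{\sigma'}-x_\sigma\|_\infty$, $\|p_{\sigma'}-p_\sigma\|_\infty$, and $|\Theta(\sigma')-\Theta(\sigma)|$ are at most $K\lambda$, and

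$$\Big|J(\sigma')-J(\sigma)-\int_0^{t_f}D_{\sigma,s,v_{\sigma'}(s)}\,ds\Big|\le K\lambda^2. \tag{8}$$

(ii) $|J^{\mathcal G}(\sigma)-J(\sigma)|\le K\delta$, and $|D^{\mathcal G}_{\sigma,t_j,w}-D_{\sigma,s,w}|\le K\delta$ for $s\in[t_j,t_{j+1})$.

(iii) If $\mathcal G'\supset\mathcal G$, then $|J^{\mathcal G'}(\sigma)-J^{\mathcal G}(\sigma)|\le K\big(Q(\mathcal G)-Q(\mathcal G')\big)$.

(iv) If $\mathcal G$ is also left complete for $\sigma'$, then $|(J^{\mathcal G}-J)(\sigma')-(J^{\mathcal G}-J)(\sigma)|\le K\delta\lambda$.

*Proof:* By the continuous and discrete Gronwall inequalities, all states and costates are bounded, uniformly in the schedule and the grid.

(i) Gronwall's inequality gives the bounds on $x$ and $p$. Hence $D_{\sigma',s}-D_{\sigma,s}$ is $O(\lambda)$ where the schedules agree, and it is bounded elsewhere. This gives the bound on $\Theta$.

For (8), add to $J(\sigma')-J(\sigma)$ the integral of $\frac{d}{dt}[p_\sigma^T(x_{\sigma'}-x_\sigma)]$, which is zero. By (4) and Taylor's formula, the resulting integrand differs from $D_{\sigma,s,v_{\sigma'}(s)}$ by $O(\lambda^2)$ where the schedules agree, and by $O(\lambda)$ elsewhere.

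(ii) The mode is constant on each cell, so the local errors are $O(\Delta_j^2)$. Apply the discrete Gronwall inequality, first to $x$ and then to $p$.

(iii) It suffices to add one point. If it splits a cell into parts of lengths $a$ and $b$, then $Q$ drops by $2ab$. The state at the end of the cell and the cost of the cell change by $O(ab)$, and hence so does the total cost.

(iv) Suppose first that the schedules differ only on the $j$th cell, where $\sigma'$ has mode $w$. The discrete cost from index $j+1$ onward, as a function of $x_{j+1}$, has gradient $p_{j+1}$. By the discrete Gronwall inequality this gradient is Lipschitz on bounded sets, uniformly in the schedule and the grid. Therefore

$$J^{\mathcal G}(\sigma')-J^{\mathcal G}(\sigma)=\Delta_jD^{\mathcal G}_{\sigma,t_j,w}+O(\Delta_j^2).$$

By (8) and (ii), $J(\sigma')-J(\sigma)$ has the same leading term, with error $O(\delta\Delta_j)$. In general, change one cell at a time and add these estimates. ■

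Let $n_k$ be the level at which $\sigma_k$ is replaced, and let $d_k=|D^{\mathcal G}_{\sigma_k}|$ at that moment. The last assertion of the next lemma recovers the limit in Fact 2 under our conventions, by the contraction argument of [2].

*Lemma 2:* Under Assumption 1, every run satisfies $n_k\to\infty$,

$$J(\sigma_{k+1})-J(\sigma_k)\le-\lambda_k(\alpha d_k-3K\delta_{n_k}), \tag{9}$$

and $\liminf_k|D_{\sigma_k}|=0$.

*Proof:* Within level $n$, each step lowers the computed cost by at least $\alpha\beta^{M_n}\epsilon_{2,n}\epsilon_{1,n}$. The computed cost is bounded, so $n_k\to\infty$.

A trial set meets each cell in an initial segment. Thus $Q(\mathcal G)-Q(\mathcal G(\lambda))\le2\delta_n\lambda$, and Lemma 1(iii),(iv) give

$$\big|J^{\mathcal G(\lambda)}(\sigma(\lambda))-J^{\mathcal G}(\sigma)-J(\sigma(\lambda))+J(\sigma)\big|\le3K\delta_n\lambda. \tag{10}$$

Together with (7), this proves (9).

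Suppose that $|D_{\sigma_k}|\ge\epsilon>0$ for all large $k$. Then eventually $d_k\ge\epsilon/2$, and (9) gives $\sum_k\lambda_k<\infty$. By (8), (10), and Lemma 1(ii), a trial passes whenever

$$4K\delta_{n_k}+K\lambda\le(\eta-\alpha)d_k.$$

So the sizes of the trials rejected just before an accepted step are eventually bounded away from zero. As $\lambda_k\to0$, all late steps are full.

After a full step, Lemma 1(i),(ii) give $D_{\sigma_{k+1},s}\ge-O(\delta_{n_k}+\lambda_k)$ on the changed cells, because a minimizing mode was installed there. On the other cells they give $D_{\sigma_{k+1},s}\ge-\eta d_k-O(\delta_{n_k}+\lambda_k)$. Hence $|D_{\sigma_{k+1}}|\le\eta|D_{\sigma_k}|+o(1)$, so $D_{\sigma_k}\to0$. This is a contradiction. ■

A standard crossing argument (see, e.g., [15]) now reduces stationarity to convergence of the cost.

*Lemma 3:* Under Assumption 1, if $J(\sigma_k)$ converges along a run, then $\Theta(\sigma_k)\to0$ and every limit point of the run is stationary.

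*Proof:* Suppose that $\limsup_k|\Theta(\sigma_k)|>2\epsilon>0$. Since $|\Theta(\sigma)|\le t_f|D_\sigma|$, Lemma 2 provides arbitrarily large $k<l$ with

$$|\Theta(\sigma_k)|>2\epsilon,\qquad|\Theta(\sigma_l)|<\epsilon,\qquad|\Theta(\sigma_i)|\ge\epsilon\quad(k\le i<l).$$

By Lemma 1, $\sum_{i=k}^{l-1}\lambda_i\ge\epsilon/K$ and $d_i\ge\epsilon/t_f-K\delta_{n_i}$. For large $k$, (9) then gives $J(\sigma_l)-J(\sigma_k)\le-\alpha\epsilon^2/(2Kt_f)$, which contradicts convergence. The assertion about limit points follows from the continuity of $\Theta$. ■

Call a number an *asymptotically stationary value* if it is the limit of $J$ along some sequence of schedules on which $D_\sigma$ tends to $0$.

*Proposition 1:* Let Assumption 1 hold, and suppose that at least one of the following is true.

(i) Condition (3) holds.

(ii) Step 1 never discards a point of the preceding grid.

(iii) The set of asymptotically stationary values has empty interior.

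Then in every run $J(\sigma_k)$ converges, $\Theta(\sigma_k)\to0$, and every limit point is stationary.

*Proof:* By Lemma 3 it suffices to show that $J(\sigma_k)$ converges.

(i) Take $R=3K/\alpha$. At a level with $\epsilon_{1,n}>R\delta_n$, every step lowers $J$, by (9) and Step 2. At any other level the computed cost still decreases, so any block of consecutive steps at that level raises $J$ by at most $2K\delta_n$. Thus, for $l>k$,

$$J(\sigma_l)-J(\sigma_k)\le2K\sum_{n\ge n_k:\ \epsilon_{1,n}\le R\delta_n}\delta_n. \tag{11}$$

The right side tends to zero as $k\to\infty$. Hence the upper and lower limits of the bounded sequence $J(\sigma_k)$ coincide.

(ii) The bounded quantity $J^{\mathcal G}(\sigma_k)+KQ(\mathcal G)$ does not increase at Step 1, by Lemma 1(iii), or at Step 5, by (7). It therefore converges, and it differs from $J(\sigma_k)$ by $O(\delta_n)$.

(iii) Let $a$ lie strictly between the lower and upper limits of $J(\sigma_k)$. Then $J(\sigma_k)\le a<J(\sigma_{k+1})$ for infinitely many $k$. For these $k$, (9) gives $d_k\le3K\delta_{n_k}/\alpha$ and $J(\sigma_{k+1})-J(\sigma_k)\le3Kt_f\delta_{n_k}$. So every such $a$ is an asymptotically stationary value, and the two limits must be equal. ■

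## IV. Counterexample when the Condition Fails

Throughout this section the parameters of Algorithm 1 are arbitrary, except that (3) fails. We take $t_f=2$; other horizons follow by rescaling time.

The idea is as follows. The schedules alternate between a chattering phase and a quiet phase. In the quiet phase the computed cost contains a spurious charge proportional to the mesh size. Unless the next uniform grid is already much finer, a chattering schedule refines it noticeably, so the algorithm enters the quiet phase when the charge is low. The chattering points are later discarded and the charge rises. Leaving the quiet phase then appears to save more than entering it had cost.

The difference, of order $\delta_n$, pays for a true increase in cost, which is stored in a binary counter. When the counter is high enough, a third phase visits a nonstationary schedule and resets it.

We first define this run without reference to a system, and then construct a system that forces it.

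### A. Grids and coded schedules

We treat two cases together.

- In the *standard case* a family of standard grids is prescribed, and $h_n=2/N_n$.
- In the *free case* we choose the grids, and $h_n=(1+1/n)\delta_n/5$.

In both cases $h_n$ decreases strictly to $0$ and is comparable to $\delta_n$. Since (3) fails, there is $R>0$ such that

$$\sum_{n\in\mathcal N}h_n=\infty,\qquad\mathcal N=\{n:\epsilon_{1,n}\le Rh_n\}. \tag{12}$$

Let $\mathcal U_n$ consist of $0,1,2$ and the multiples of $h_n$ in $[0,2]\setminus(1-h_n/2,1)$. All but at most three of its cells have length $h_n$, and its gap is at most $3h_n/2$. In the standard case no multiple is omitted. A *level-$n$ grid* is the union of $\mathcal U_n$ and a finite subset of $[h_n,1-h_n/2]$.

Fix the following $C^\infty$ functions:

- $\theta:R\to[0,1]$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$;
- $\rho:R\to[0,1]$, supported in $(-1/8,1/8)$ and equal to $1$ on $[0,1/16]$;
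- probability densities $\omega_1,\omega_2,\chi$ supported in $(0,5/4)$, $(5/4,3/2)$, and $(3/2,2)$, respectively, with $\omega_1\ge1$ on $[1/2,1]$.

The constants in $O(\cdot)$ below depend only on these functions. Lemmas 4 and 5 concern sufficiently high levels.

For $i\ge1$ let $I_i=[\frac12-\frac1{4i},\frac12-\frac1{4(i+1)})$, an interval of length $\ell_i=1/(4i(i+1))$. Let $\chi_i$ be the probability density obtained from $\chi$ by mapping $(3/2,2)$ affinely onto the middle half of $I_i$. Define

$$W(t,z)=8\sum_{i\ge1}2^{-i}\chi_i(t)\,\theta\big(8(z-1/4)/\ell_i\big). \tag{13}$$

Each derivative of the $i$th term is bounded by $2^{-i}$ times a polynomial in $i$, so $W$ is $C^\infty$.

There are seven modes: an idle mode $0$, and the pairs $(c,u)$ with *phase* $c\in\{1,2,3\}$ and *sign* $u=\pm1$.

Given a level $n$ and a target $a\in[0,8)$, put $B=\lceil\log_2(1/h_n)\rceil$ and define a sign function $\bar u$ on $[0,1)$. It equals $+1$ on $[0,1/4)$ and $-1$ to the right of $I_B$. On the two halves of $I_i$, $i\le B$, it takes the values $(+1,-1)$ if the $i$th binary digit of $a/8$ is one, and $(-1,+1)$ otherwise.

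The *coded schedule* $\sigma[c,n,a]$ is idle on $[1,2]$. On a cell of $\mathcal U_n$ with left end $s<1$ it has the mode $(c,u)$, where:

- $u=-1$ if $s=0$;
- for $c=1$, $u=\bar u(s)$ if $0<s<1/2$, and the signs alternate from cell to cell for $s\ge1/2$;
- for $c=2$, $u=\bar u(s)$ if $s>0$;
- for $c=3$, $u=+1$ if $s>0$.

We say that this schedule is *born at level $n$*. Let $z(0)=0$, with $\dot z=u$ in phases 1 and 2, and $\dot z=0$ in phase 3 and in the idle mode. The *stored value* of the schedule is $\int_0^2W(t,z(t))\,dt$.

*Lemma 4:* Along $\sigma[c,n,a]$ we have $W_z(t,z(t))=0$ for all $t$. The stored value is $0$ if $c=3$, and lies in $[a-8h_n,a]$ otherwise. There is a constant $K_1$, depending only on $\chi$, such that the left Riemann sum of $W(t,z(t))$ on any level-$n'$ grid differs from the stored value by at most $K_1h_{n'}$.

*Proof:* If $c=3$, then $z\equiv0$, and $W$ vanishes near $z=0$. Otherwise let $\bar z$ be the primitive of $\bar u$ with $\bar z(0)=0$. On the support of $\chi_i$, $i\le B$, the number $\bar z-1/4$ is at least $\ell_i/4$ if the $i$th digit is one, and at most $-\ell_i/4$ if it is zero. On the support of $\chi_i$, $i>B$, it is at most $-\ell_{B+1}/4$.

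On $[0,1/2]$ the signs $u$ and $\bar u$ differ in at most $2B+2$ cells. Hence, at high levels,

$$|z-\bar z|\le(4B+4)h_n<\ell_{B+1}/8$$

on that interval. Wherever $\chi_i(t)\ne0$, the argument of $\theta$ in (13) therefore lies outside $[-1,1]$. It follows that $W_z=0$, and that $W(t,z(t))$ is the sum of $8\cdot2^{-i}\chi_i(t)$ over the indices $i\le B$ whose digit is one. This gives the stored value. The total variation of this sum is at most $8\sum_i2^{-i}\|\chi_i'\|_{L^1}<\infty$, which gives the last assertion. ■

We now specify Step 1. For a coded schedule $\sigma$ it returns the grid $\mathcal G_n(\sigma)$ consisting of $\mathcal U_n$ and the switching times of $\sigma$. Only in the free case, and only if $\sigma$ has phase 1, we also add the midpoints of the cells of $\mathcal U_n$ contained in $[1/2,3/4]$.

These grids are admissible in Step 1. In the standard case they are exactly the standard grids, since $1$ is a switching time of every coded schedule.

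### B. Measuring the grid

For a grid $\mathcal G$, let $s^+$ denote the first grid point greater than $s$, and put

$$q=2\int(s^+-s)\omega_1(s)\,ds,\quad e=2\int(s^+-s)\omega_2(s)\,ds,\quad X=\sum_j\Delta_j\chi(t_j). \tag{14}$$

The numbers $q$ and $e$ will be realized as Euler errors. The next lemma shows that $q$ distinguishes the first two phases. Set $\zeta=1/2400$.

*Lemma 5:* (i) On every level-$n$ grid, $X=1+O(h_n)$, $e=h_n+O(h_n^2)$, and $0\le q\le h_n+O(h_n^2)$.

(ii) If $\sigma$ has phase 2 and is born at a level $n'<n$, then $q\ge(1-2\zeta)e+\zeta h_n$ on $\mathcal G_n(\sigma)$.

(iii) If $\sigma$ has phase 1 and is born at a level $n'<n$, then $q\le(1-8\zeta)h_{n'}$ on $\mathcal G_n(\sigma)$.

*Proof:* (i) A cell of length $h_n$ contributes to $q$ the amount $h_n\int_{\text{cell}}\omega_1+O(h_n^3)$, and similarly for $e$. Each exceptional cell causes an error $O(h_n^2)$. So on $\mathcal U_n$ both numbers equal $h_n+O(h_n^2)$. Points added in $(0,1)$ leave $e$ unchanged and can only lower $q$. Finally, $X$ is a Riemann sum of $\chi$.

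(ii) The schedule has $O(\log(1/h_n))$ switching times, and each lowers $q$ by $O(h_n^2)$. Thus $q-(1-2\zeta)e=2\zeta h_n+o(h_n)$.

(iii) A point that splits a cell in $[1/2,1]$ into parts of lengths $a$ and $b$ lowers $q$ by at least $2ab$. In the free case the midpoints therefore lower $q$ by at least $h_n/8-O(h_n^2)$, which suffices.

In the standard case write $h=h_{n'}$ and $N=N_{n'}$. If $N_n>3N/2$, the claim follows from (i). Otherwise $h_n\ge2h/3$, and

$$\tau=(N_n-N)/N\in[1/N,1/2].$$

The points $jh\in[1/2+2h,1-2h]$ are switching times of $\sigma$. They lie in distinct cells of $\mathcal U_n$, and their indices form a block of at least $N/4-5$ consecutive integers. Since $jh/h_n=j+j\tau$, the point $jh$ lowers $q$ by at least

$$2h_n^2\{j\tau\}(1-\{j\tau\})\ge h_n^2\|j\tau\|.$$

Here $\{\cdot\}$ is the fractional part and $\|\cdot\|$ is the distance to the nearest integer.

Let $l=\lceil1/(16\tau)\rceil\le N/16+1$. Then $l\tau\in[1/16,9/16]$, and so

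$$\|j\tau\|+\|(j+l)\tau\|\ge\|l\tau\|\ge1/16.$$

For $N\ge96$ the block contains at least $N/8$ pairs $(j,j+l)$, and each index belongs to at most two pairs. Hence $\sum_j\|j\tau\|\ge N/256=1/(128h)$. The total reduction of $q$ is thus at least $h/288$, and

$$q\le h-h/288+O(h^2)\le(1-1/300)h=(1-8\zeta)h.$$

This proves (iii). ■

### C. The reference run

Define the constants

$$\kappa=2R/\zeta,\qquad\Lambda=16\kappa+56,\qquad K_0=2K_1+26,\qquad\Gamma=(2\kappa+K_0)/\zeta.$$

Let $\nu_1=1$ and $\nu_2=-1$, and choose $\nu_3\in(1,2)$ different from all the ratios $h_n/h_{n'}$. The *label* of a schedule of phase $c$ born at level $n$ is $y=\nu_ch_n$. Put

$$\begin{aligned}
E_1&=0,&P_1&=\kappa\big((1-7\zeta)y-q\big),\\
E_2&=\Gamma q,&P_2&=\kappa\big(q-(1-2\zeta)e\big),\\
E_3&=4,&P_3&=1.
\end{aligned} \tag{15}$$

In the system below, $E_c$ will be the cost of being in phase $c$, and $P_c$ the first-order incentive to leave it.

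Now fix a large $n_0$. We require that Lemmas 4 and 5 apply from level $n_0-1$ on, and that $h_{n_0-1}\le\min\{1/32,1/(\Gamma+16)\}$. For $n\ge n_0$ we require $\epsilon_{1,n}\le1/2$, $\epsilon_{2,n}\le1$, and $M_n\ge0$. By Lemma 5(i) we may also assume that on level-$n$ grids, $n\ge n_0$,

$$|X-1|\le\zeta/4,\qquad|e-h_n|\le\zeta h_n/4,\qquad q\le(1+\zeta/4)h_n. \tag{16}$$

The *reference run* starts at level $n_0$ with $\sigma_0=\sigma[1,n_0-1,2]$ and the grid $\mathcal G_{n_0}(\sigma_0)$. Write $c_k$, $a_k$, and $y_k$ for the phase, stored value, and label of $\sigma_k$. An *examination* of $\sigma_k$ at level $n$ evaluates $P=P_{c_k}$ with $y=y_k$ on the current grid.

If $XP<\epsilon_{1,n}$, the run moves to level $n+1$ with the grid $\mathcal G_{n+1}(\sigma_k)$. Otherwise it keeps the level and the grid, and replaces $\sigma_k$ by

$$\sigma_{k+1}=\begin{cases}
\sigma[2,n,\ a_k-(1-5\zeta)\Gamma y_k]&\text{if }c_k=1,\\
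\sigma[1,n,\ a_k+(1-4\zeta)\Gamma h_n]&\text{if }c_k=2,\ a_k<5,\\
\sigma[3,n,0]&\text{if }c_k=2,\ a_k\ge5,\\
\sigma[1,n,2]&\text{if }c_k=3.
\end{cases} \tag{17}$$

In either case the next examination follows. Every grid used at level $n$ is a level-$n$ grid and is left complete for the schedule examined.

*Lemma 6:* (i) The reference run is well defined and contains infinitely many schedules. Its labels are distinct and nonzero, and they tend to $0$.

(ii) Phase 3 occurs infinitely often.

(iii) Each replacement at level $n$ satisfies

$$a_{k+1}-a_k+X\big(E_{c_{k+1}}-E_{c_k}+P\big)\le-K_0h_n. \tag{18}$$

*Proof:* (i) Suppose that $\sigma_k,\sigma_{k+1},\sigma_{k+2}$ have phases $2,1,2$, and that the middle one is born at level $n$. Lemma 4 and (17) give

$$a_{k+2}\ge a_k+(\zeta\Gamma-16)h_n\ge a_k+h_n. \tag{19}$$

After the start or a reset at level $n$, the first phase-2 value is at least $2-(\Gamma+16)h_n$. No target exceeds $5+\Gamma h_{n_0-1}$. By induction all targets in phases 1 and 2 lie in $[1,6]$, so the run is well defined.

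A phase-3 schedule is replaced at once, because $X\ge\epsilon_{1,n}$. Every phase-1 schedule other than $\sigma_0$ is therefore born on a grid with $P_2>0$. On that grid $q>(1-2\zeta)e>(1-7\zeta)h_n$. Hence $P_1<0$, and the level ends.

It follows that each phase is born at most once per level. The labels are therefore distinct, and every level $n\ge n_0$ is reached.

Each such level is entered with a schedule of phase 1 or 2 that was born earlier. By Lemma 5(ii),(iii), at that moment $XP\ge\kappa\zeta h_n/2=Rh_n$. So a replacement occurs at every level $n\ge n_0$ in $\mathcal N$. There are thus infinitely many schedules, and $y_k\to0$.

(ii) Let $n^0<n^1<\cdots$ be the birth levels of the phase-1 schedules. Replacements occur at no more than two levels in $(n^i,n^{i+1}]$. By (12),

$$2\sum_ih_{n^i}\ge\sum_{n\in\mathcal N,\ n\ge n_0}h_n=\infty.$$

If phase 3 occurred only finitely often, (19) would make the stored values unbounded.

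(iii) Note that $P>0$ at a replacement. We use (16) in each of the four cases.

- From phase 1 to phase 2, $P_1>0$ gives $Xq\le(1-6\zeta)y_k$, and $XP\le2\kappa y_k$. The left side of (18) is at most $(-\zeta\Gamma+2\kappa)y_k=-K_0y_k\le-K_0h_n$.
- From phase 2 to phase 1, $P_2>0$ gives $Xq\ge(1-3\zeta)h_n$, and $XP\le2\kappa h_n$. The left side is at most $(-\zeta\Gamma+2\kappa)h_n=-K_0h_n$.
- From phase 2 to phase 3, the left side is at most $-5+4X+2\kappa h_n$.
- From phase 3 to phase 1, it is at most $2-3X$.

The last two bounds are below $-K_0h_n$, because $(2\kappa+K_0)h_n=\zeta\Gamma h_n\le\zeta$. ■

### D. The system

By Lemma 6(i) we can choose smooth functions $\psi_k:R\to[0,1]$ with disjoint compact supports avoiding $0$, such that $\psi_k=1$ near $y_k$.

Let $n_k$ be the level at which the reference run replaces $\sigma_k$, and let $u_{k+1}(s)$ be the sign of $\sigma_{k+1}$ at time $s$. Choose a smooth $\phi_k:R\to[-1,1]$ supported in $(1/32,2)$. At the points $s$ of the grid used in that replacement, we require $\phi_k(s)=u_{k+1}(s)$ if $s\in[1/16,1)$, and $\phi_k(s)=0$ otherwise.

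Choose $\gamma_k>0$ so small that:

(a) $\gamma_k\le h_{n_k}$;

(b) $\eta(P+9\gamma_k)\le P$ at the examination where $\sigma_k$ is replaced;

(c) $X(\max\{P,0\}+9\gamma_k)<\epsilon_{1,n}$ at each of the finitely many earlier examinations of $\sigma_k$;

(d) the functions $\gamma_k\psi_k(y)$, $\gamma_ky\psi_k(y)$, and $\gamma_k\psi_k(y)\phi_k(t)$ have $C^k$ norms at most $2^{-k}$.

This is possible because the reference run does not depend on the numbers $\gamma_k$. By (d), the following functions are $C^\infty$:

$$\begin{aligned}
F(t,y)&=t\rho(t)+\sum_k\gamma_k\psi_k(y)\phi_k(t),\\
\Pi(m,y,r)&=\sum_k\gamma_k\psi_k(y)\big(r-5m_{c_{k+1}}-\gamma_ky/\nu_{c_{k+1}}\big).
\end{aligned} \tag{20}$$

Moreover $|F|\le1$.

One more function will make the levels below $n_0$ inactive. Put $\epsilon=(h_{n_0-1}-h_{n_0})/3$. Let $\Xi\ge0$ be smooth, supported in $(0,h_{n_0-1})$, and at least $3/\epsilon$ on $[\epsilon,h_{n_0-1}-\epsilon]$.

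The state is

$$x=(t,g_1,g_2,\xi,m_1,m_2,m_3,b,z,y,r)\in R^{11},\qquad x_0=0.$$

Let $\Omega_i''=2\omega_i$, with $\Omega_i(0)=\Omega_i'(0)=0$. In all modes,

$$\dot t=1,\qquad\dot g_1=\Omega_1'(t),\qquad\dot g_2=\Omega_2'(t),\qquad\dot\xi=\Xi(t).$$

The first state is a clock, and we identify it with time. The remaining seven states are constant in the idle mode. In the mode $(c,u)$ they satisfy

$$\dot m_i=\mathbf 1_{i=c},\quad\dot b=t-1,\quad\dot z=u\mathbf 1_{c\ne3},\quad\dot y=\nu_c\rho(t)\frac{1-u}2,\quad\dot r=-uF(t,y). \tag{21}$$

Regard $E_c$ and $P_c$ in (15) as functions of the state, by substituting $q=\Omega_1(t)-g_1$ and $e=\Omega_2(t)-g_2$. The running cost is

$$\begin{aligned}
L&=\theta(\xi-2)\big(W(t,z)+\chi(t)\Phi\big),\\
\Phi&=\sum_{c=1}^3\Big(E_c(3m_c^2-2m_c^3)+P_c(m_c^3-m_c^2)\Big)+\Lambda\Big(b+\frac12+\frac e4\sum_{c=1}^3m_c\Big)+\Pi.
\end{aligned} \tag{22}$$

These data are $C^\infty$ and satisfy Assumption 1. We next compute what Euler's method returns for them.

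*Lemma 7:* Suppose that the reference run examines $\sigma_k$ at level $n$ on the grid $\mathcal G$. Then

$$\big|J^{\mathcal G}(\sigma_k)-a_k-XE_{c_k}-C_{\mathcal G}\big|\le(K_1+4)h_n, \tag{23}$$

where $C_{\mathcal G}$ depends only on the grid. Furthermore,

$$D^{\mathcal G}_{\sigma_k,t_j,w}=X_j\big(H_w(t_j)-H_{v_j}(t_j)\big),\qquad X_j=\sum_{i\ge j}\Delta_i\chi(t_i), \tag{24}$$

where $H_0=0$ and

$$\begin{aligned}
H_{(c,u)}(s)&=P\,\mathbf 1_{c=c_k}+\Lambda(s-1+e/4)+\pi_{(c,u)}(s),\\
\pi_{(c,u)}(s)&=-\gamma_k\Big(uF(s,y(s))+5\cdot\mathbf 1_{c=c_{k+1}}+\gamma_k\frac{\nu_c}{\nu_{c_{k+1}}}\rho(s)\frac{1-u}2\Big).
\end{aligned} \tag{25}$$

*Proof:* We first identify the computed states.

The cells that start in $[\epsilon,h_{n_0-1}-\epsilon]$ have total length at least $\epsilon$. Hence $\xi\ge3$ at all grid times from $1/4$ on, and the factor $\theta(\xi-2)$ can be ignored.

By Taylor's formula with integral remainder, at grid times $t_j\ge3/2$ the computed values of $\Omega_1(t)-g_1$ and $\Omega_2(t)-g_2$ are the numbers $q$ and $e$ of (14).

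The states $m$, $z$, and $y$ are computed exactly, since their derivatives are constant on each cell. In particular, the sign $-1$ occurs in the support of $\rho$ only on the first cell of the birth level. So $y(s)=y_k$ for $s\ge1/32$. From time $1$ on, $m_{c_k}=1$ and the other two components of $m$ vanish.

Consequently, at all grid points in the support of $\chi$,

$$\Phi=E_{c_k}+\Lambda(b+1/2+e/4)+\Pi.$$

Here $b=\sum_{t_j<1}\Delta_j(t_j-1)$ depends only on $\mathcal G$, and $|\Pi|\le2\gamma_k\le2h_n$. Lemma 4 now gives (23).

For (24), note that the first four states have the same dynamics in all modes, so their costates do not enter the insertion gradient. Among the other seven states, $f$ depends only on $y$, through $F$. Along the trajectory $F_y=0$: before time $1/32$ all the $\phi_i$ vanish, and afterwards all the $\psi_i'(y_k)$ vanish. Also $W_z=0$, by Lemma 4.

Thus (6) shows that the costate of $z$ is zero, and that the costates of $m_c,b,y,r$ are $X_j$ times the derivatives

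$$\Phi_{m_c}=P\,\mathbf 1_{c=c_k}+\frac{\Lambda e}4-5\gamma_k\mathbf 1_{c=c_{k+1}},\quad\Phi_b=\Lambda,\quad\Phi_y=-\frac{\gamma_k^2}{\nu_{c_{k+1}}},\quad\Phi_r=\gamma_k.$$

Substituting (21) gives (24) and (25). ■

We can now prove the main result.

*Proposition 2:* Let $t_f=2$, and let the parameters of Algorithm 1 violate (3). There are a $C^\infty$ problem with seven modes in $R^{11}$ satisfying Assumption 1, an initial schedule, and a run of Algorithm 1 such that:

(i) the set of accumulation points of $J(\sigma_k)$ is the interval $[2,5]$;

(ii) the run has a limit point $\sigma^*\in\Sigma$, with one switching time, for which $D_{\sigma^*}=\Theta(\sigma^*)=-1$.

All steps are full, and the run does not depend on the choice of the sets $S(\lambda)$ or on tie-breaking. If a family of standard grids is prescribed, the problem can be chosen so that the run uses those grids.

*Proof:* Start Algorithm 1 on the system above at $\sigma_0$, with the grids $\mathcal G_n(\cdot)$. At a level $n<n_0$ the grid has no point in $(0,h_{n_0-1})$. The computed $\xi$ is then zero, and so are $\nabla L$ and the computed costate. Step 2 therefore advances the algorithm to level $n_0$ without changing the schedule.

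We show by induction that from then on the algorithm follows the reference run. Consider an examination of $\sigma_k$ at level $n$. By (25),

$$\pi_{(c,u)}\in[-7\gamma_k,-3\gamma_k]\ \text{ if }c=c_{k+1},\qquad|\pi_{(c,u)}|\le2\gamma_k\ \text{ otherwise}. \tag{26}$$

*Grid points $s\ge1$.* The current mode is idle. By (15), (16), and (a), we have $P\ge-2\kappa h_n$, $e\ge h_n/2$, and $\gamma_k\le h_n$. Hence

$$H_{(c,u)}(s)\ge(-2\kappa+\Lambda/8-7)h_n=0,$$

and $D^{\mathcal G}_{\sigma_k,s}=0$.

*Grid points $s<1$.* Here $X_j=X$. Since $s\le1-h_n/2$, we have $\Lambda(s-1+e/4)\le0$. Equations (24)–(26) give

$$D^{\mathcal G}_{\sigma_k,s}\ge-X(\max\{P,0\}+9\gamma_k).$$

If the reference run refines, then (c) shows that Step 2 refines as well.

*The search direction.* Suppose instead that $XP\ge\epsilon_{1,n}$, so that $P>0$. By (26), at each grid point $s<1$ both modes of phase $c_{k+1}$ have a smaller $H$ than every other mode, and

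$$-X(P+9\gamma_k)\le D^{\mathcal G}_{\sigma_k,s}\le-XP. \tag{27}$$

So Step 2 does not refine. By (b), $S^{\mathcal G}_{\sigma_k}=[0,1)$, and Step 3 does not refine either.

The choice between the two modes of phase $c=c_{k+1}$ is determined by

$$H_{(c,+1)}(s)-H_{(c,-1)}(s)=\gamma_k\big(\gamma_k\rho(s)-2F(s,y(s))\big).$$

At $s=0$ this is positive, so the sign $-1$ is selected. There are no grid points in $(0,h_n)$. At grid points in $[h_n,1/8]$ we have $u_{k+1}(s)=1$ and $F\ge\gamma_k$. At grid points in $(1/8,1)$ we have $\rho=0$ and $F=\gamma_ku_{k+1}(s)$. In every case the unique minimizer has the sign $u_{k+1}(s)$. The full trial therefore produces exactly $\sigma_{k+1}$.

*The Armijo test.* The reference run next examines $\sigma_{k+1}$ on the same grid, so (23) applies to both schedules. By (18), (a), and (27),

$$\begin{aligned}
J^{\mathcal G}(\sigma_{k+1})-J^{\mathcal G}(\sigma_k)&\le a_{k+1}-a_k+X(E_{c_{k+1}}-E_{c_k})+(2K_1+8)h_n\\
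&\le-XP-18h_n\\
&\le-X(P+9\gamma_k)\le D^{\mathcal G}_{\sigma_k}\le\alpha D^{\mathcal G}_{\sigma_k}.
\end{aligned}$$

This is (7) with $\lambda=1$. The full trial passes, and the induction is complete.

*The true costs.* Along the exact trajectory of $\sigma_k$ we have $g_i=\Omega_i(t)$, so $q=e=0$ in (22). Also $b(1)=-1/2$, and $\xi\ge3$ from time $1/4$ on. Hence $J(\sigma_k)=a_k+O(\gamma_k)$ in phases 1 and 2, and $J(\sigma_k)=4+O(\gamma_k)$ in phase 3.

By Lemma 6(ii) there are infinitely many resets. Between two consecutive resets the stored values start at $2-o(1)$, change by $o(1)$ at each step, and end at or above $5$. By (17) and (19) they stay in $[2-o(1),5+o(1)]$. This proves (i).

*The limit point.* Let $\sigma^*$ have the mode $(3,+1)$ on $[0,1)$ and be idle on $[1,2]$. A phase-3 schedule born at level $n$ has distance $h_n$ from $\sigma^*$, so $\sigma^*$ is a limit point of the run.

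Along $\sigma^*$ we have $y\equiv z\equiv0$. Both series in (20) vanish at $y=0$, together with all their derivatives. The computation of Lemma 7, applied to the exact costate (4), now gives

$$H_0=0,\qquad H_{(c,u)}(s)=\mathbf 1_{c=3}+\Lambda(s-1),$$

with the weight $\int_s^2\chi$ in place of $X_j$. Thus $D_{\sigma^*,s}=-1$ for $s<1$ and $D_{\sigma^*,s}=0$ for $s\ge1$. This proves (ii). ■

Propositions 1 and 2 together give the criterion.

*Corollary 1:* For fixed $t_f$ and fixed parameters of Algorithm 1, each of the following statements is equivalent to (3).

(i) For every problem satisfying Assumption 1 and every run, all limit points are stationary.

(ii) For every such problem and every run, $J(\sigma_k)$ converges.

(iii) For every such problem and every run, $\Theta(\sigma_k)\to0$.

The equivalences remain true if the problems are restricted to $C^\infty$ problems with seven modes in $R^{11}$. They also remain true if, in addition, Step 1 is restricted to any one family of standard grids. □

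## V. Examples

Condition (3) does not involve $\alpha$, $\beta$, $\eta$, $\epsilon_{2,n}$, or $M_n$, so no tuning of these parameters can compensate for its failure. We call a refinement rule *safe* if the statements of Corollary 1 hold for it. The following examples use standard grids.

*Example 1.* If $N_n$ doubles at each level, as the search grid does in the simulations of [1], then $\sum_n\delta_n<\infty$. This rule is safe for all tolerances.

*Example 2.* Let $N_n=n$ and $\epsilon_{1,n}=n^{-p}$, with $p>0$. The rule is safe if and only if $p<1$. Hence tightening the tolerance to which each discretized problem is solved can destroy the guarantee.

*Example 3.* Let $\epsilon_{1,n}$ decrease geometrically, as in [1], and let $N_n=\lceil n\log^p(n+2)\rceil$, with $p\ge0$. The rule is safe if and only if $p>1$.

By Proposition 1(ii), the unsafe rules in Examples 2 and 3 recover the guarantee if Step 1 is changed to retain all earlier grid points.

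## VI. Conclusions

Condition (3) is exactly what the controlled-precision algorithm of [1] needs in order to share two properties with its exact version on all problems satisfying Assumption 1: convergence of the cost and stationarity of limit points. For arbitrary precision sequences, neither property can be added to the convergence theorem of [1], even for $C^\infty$ data and standard grids.

The counterexample is a worst-case construction. It depends on the parameters, starts from a particular schedule, and is not analytic. We do not know whether the same threshold holds for analytic systems or for systems with two modes. Under (3) we have proved convergence of the integral optimality function $\Theta$, and we make no claim about the full limit of the discontinuous function $D_\sigma$.
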